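\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
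\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily Iterating General Resolvents:\\ Step Sizes and Convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Wang and Yao introduced resolvents $(A+F)^{-1}F$ whose kernel $F$
need not be a gradient; it may, for instance, be a rotator. No Bregman
distance is then available, and the iterates of such a resolvent can diverge.
The known remedies add a correction to each step or impose a joint condition
on $A$ and $F$.

We ask whether the step sizes alone can restore convergence. In finite
dimensions they can. Suppose that the possibly nonlinear kernel turns
differences by an angle of at most $\theta<\pi/2$. With step sizes
$\lambda_n=\rho^n$, where $\rho>1/\cos\theta$, the uncorrected iteration has
finite length and converges, for every maximal monotone operator with a zero.
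For bounded orbits it suffices that $\lambda_1+\cdots+\lambda_n=O(\lambda_n)$.
Among nondecreasing step sizes, this condition is also necessary, for every
nonsymmetric linear kernel in dimension at least three. The same condition
characterizes finite length for the classical proximal point algorithm.
Examples show that neither the bound on the angle nor finite dimensionality
can be omitted.
\end{abstract}

\section{Introduction}

Except in Example~\ref{ex:hilbert}, $X$ is a Euclidean space of dimension
$d\geq2$, with inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$.
We write $B(x;r)$ for a closed ball, which is the whole space if $r=+\infty$.
We identify $\RR^2$ with $\CC$, so that the rotator by $\theta$ is
multiplication by $e^{i\theta}$. For convex analysis and monotone operators,
see \cite{RW}.

Let $A\colon X\rightrightarrows X$ be maximal monotone. Its set of zeros,
$\zer A=A^{-1}0$, is closed and convex. Bauschke, Wang and Yao \cite{BWY}
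developed a theory of the \emph{$F$-resolvent} $(A+F)^{-1}F$ for a large class
of monotone mappings $F$, which we call kernels. Given $x_0\in X$ and positive
\emph{step sizes} $(\lambda_n)_{n\geq1}$, these resolvents generate the
\emph{orbit}
\begin{equation}\label{e:orbit}
x_n=(\lambda_nA+F)^{-1}Fx_{n-1}\qquad(n\geq1).
\end{equation}
For $F=\Id$ this is the proximal point algorithm. If $\inf_n\lambda_n>0$, its
orbits are bounded exactly when $A$ has a zero, and then they converge to one
\cite{Rock76}. For suitable gradients $F$, convergence follows from the
decrease of a Bregman distance \cite{Eck93,BBC03}. Other kernels offer no such
potential. In \cite[Theorem~9.8]{BWY}, convergence is proved when $F$ is
linear, $A=\Id$ and $\lambda_n\equiv1$, and \cite[Remark~9.9]{BWY} calls for a
general theory.

Later work on these operators, now often called warped resolvents, has mostly
changed either the algorithm or the hypothesis. B\`ui and Combettes \cite{BC20}
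and Giselsson \cite{Gis21} follow each resolvent step with a projection onto a
half-space; see \cite{MR26} for an inexact version and \cite{MBG23} for a
correction by momentum. In \cite{LMaT26,LMoT26}, the \emph{pair} $(A,F)$ is
assumed to be monotone, which ties the kernel to the operator.

\emph{We ask instead which step sizes make the unmodified iteration
\eqref{e:orbit} converge for every maximal monotone operator.}
The answer is governed by the condition
\begin{equation}\label{e:geo}
M:=\sup_{n\geq1}\frac{\lambda_1+\cdots+\lambda_n}{\lambda_n}<+\infty,
\end{equation}
under which we say that the step sizes \emph{grow geometrically}. It holds if
$\lambda_{n+1}\geq\rho\lambda_n$ for some $\rho>1$, and it fails for $n^p$ and
even for $\exp(\sqrt n)$. For kernels whose angle is locally bounded away from
$\pi/2$, condition \eqref{e:geo} makes every bounded orbit converge
(Theorem~\ref{t:bounded}). Given a global bound on the angle, an explicit rate
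of growth also ensures boundedness (Theorem~\ref{t:global}). For nonsymmetric
linear kernels and $d\geq3$, no other nondecreasing step sizes will do
(Corollary~\ref{c:dichotomy}). No error bound or uniqueness of the zero is
assumed.

In place of a potential we estimate the length of the orbit. For $F=\Id$ and
$A$ a subdifferential, finite length is known from the theory of
self-contracted curves \cite{MP91,DDDL15,BD20}. That theory does not cover
general monotone operators, and our criterion for finite length appears to be
new even for $F=\Id$ (Corollary~\ref{c:classical}).

Section~\ref{s:kernels} introduces the angle of a kernel. An inequality for
convex functions is proved in Section~\ref{s:chains} and turned into the length
estimate in Section~\ref{s:length}. Sections~\ref{s:suff} and~\ref{s:nec} treat
the sufficiency and the necessity of \eqref{e:geo}. Section~\ref{s:ex} tests
the remaining hypotheses on examples.

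\section{Kernels and their angles}\label{s:kernels}

We adopt the standing assumption of \cite{BWY}:
\begin{equation}\label{e:standing}
\boxed{\ \text{$F\colon X\to X$ is surjective, strictly monotone, maximal
monotone, and 3*-monotone.}\ }
\end{equation}
Here the last property means that
$\sup_{y\in X}\scal{x-y}{Fy-x^*}<+\infty$ for all $x,x^*\in X$.
Such an $F$ is a \emph{kernel}. Being single-valued and maximal monotone on a
Euclidean space, it is continuous.

\begin{fact}[Bauschke--Wang--Yao]\label{f:BWY}
\emph{(See \cite[Proposition~4.2]{BWY}.)}
If $A$ is maximal monotone, then $(A+F)^{-1}F$ is single-valued and has full
domain. This remains true if $X$ is any real Hilbert space.
\end{fact}

With every sequence $(x_n)_{n\geq0}$ in $X$ we associate
\begin{equation}\label{e:ga}
g_n=Fx_{n-1}-Fx_n\quad\text{and}\quad a_n=g_n/\lambda_n\qquad(n\geq1).
\end{equation}
By Fact~\ref{f:BWY}, the sequence is an orbit of $A$ if and only if
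$a_n\in Ax_n$ for all $n\geq1$. Zorn's lemma therefore gives the following.

\begin{lemma}\label{l:prescribe}
If $\{(x_n,a_n)\mid n\geq1\}\cup\{(0,0)\}$ is monotone, then $(x_n)$ is an
orbit of a maximal monotone operator $A$ with $0\in\zer A$.
\end{lemma}

\begin{definition}
Let $\theta\in[0,\pi/2[$ and $\Omega\subseteq X$. Then $F$
\emph{has angle $\theta$ on $\Omega$} if
\begin{equation}\label{e:angle}
(\forall x\in\Omega)(\forall y\in\Omega)\quad
\scal{x-y}{Fx-Fy}\geq\cos\theta\,\|x-y\|\,\|Fx-Fy\|.
\end{equation}
\end{definition}

This is $\delta$-monotonicity in the sense of \cite{Kov07}, with
$\delta=\cos\theta$.

\begin{example}\label{ex:angles}
The following kernels satisfy \eqref{e:angle}.
\begin{enumerate}
\item The rotator by $\theta$, on $\RR^2$.
\item\label{ex:angles:lip} A kernel that is $\mu$-strongly monotone and
$L$-Lipschitz on $\Omega$, with $\cos\theta=\mu/L$. This covers every linear
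kernel on $\Omega=X$. It also covers, on every ball, each $C^1$ kernel whose
derivative has a positive definite symmetric part.
\item\label{ex:angles:p} $F=\nabla\frac1p\|\cdot\|^p$ on $X$, where $p>1$, with
$\cos\theta=\min\{p-1,1/(p-1)\}$.
\end{enumerate}
\end{example}
\begin{proof}
Only \ref{ex:angles:p} needs an argument. For $x\neq0$, the derivative $F'(x)$
is symmetric with eigenvalues $\|x\|^{p-2}$ and $(p-1)\|x\|^{p-2}$. Hence
$\scal{h}{F'(x)h}\geq\cos\theta\,\|h\|\,\|F'(x)h\|$. Integrate along segments
that miss $0$, and use continuity.
\end{proof}

The next lemma is a form of Kovalev's theorem \cite{Kov07} that
$\delta$-monotone mappings are quasisymmetric. We include a short proof.

\begin{lemma}\label{l:doubling}
Let $R\in\left]0,+\infty\right]$, and suppose that $F$ has angle $\theta$ on
$B(0;3R)$. There are positive constants $C_0$ and $\kappa$, depending only on
$\theta$, such that for all $x,y,w\in B(0;R)$ with $x\neq y$,
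\begin{equation}
\|Fw-Fx\|\leq C_0\Big(1+\frac{\|w-x\|}{\|y-x\|}\Big)^{\kappa}\|Fy-Fx\|.
\end{equation}
\end{lemma}
\begin{proof}
Set $c=\cos\theta$, $\ell=\|y-x\|$, $e=(y-x)/\ell$ and $m=(x+y)/2$. For finite
$r\leq2R$, set $\osc(r)=\max_{z\in B(m;r)}\|Fz-Fm\|$.

If $z\in B(m;c\ell/8)$, then the unit vectors in the directions $z-x$ and $y-z$
are within $c/2$ of $e$. Thus $\scal{e}{Fz-Fx}\geq\frac c2\|Fz-Fx\|$ and
$\scal{e}{Fy-Fz}\geq0$. Adding gives $\|Fz-Fx\|\leq\frac2c\|Fy-Fx\|$. Hence
both $\|Fm-Fx\|$ and $\osc(c\ell/8)$ are at most $\frac4c\|Fy-Fx\|$.

Now set $t=(1-c^2/4)^{-1/2}>1$, and let $0<r<\|z-m\|\leq\min\{tr,2R\}$. In a
plane through $z$ and $m$, let $z_\pm$ be the points where the two tangents
from $z$ touch $B(m;r)$. The unit vectors $e_\pm$ in the directions $z-z_\pm$
satisfy $\|e_++e_-\|=2(1-r^2/\|z-m\|^2)^{1/2}\leq c$. Applying \eqref{e:angle}
to $z$ and $z_\pm$ gives
\[
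\scal{e_\pm}{Fz-Fm}\geq c\|Fz-Fm\|-2\osc(r).
\]
Adding these two inequalities yields $\|Fz-Fm\|\leq\frac4c\osc(r)$. So
enlarging the radius by a factor of at most $t$ multiplies $\osc$ by at most
$4/c$. Since $\|w-m\|\leq\min\{\ell+\|w-x\|,2R\}$, the result follows with
$\kappa=\ln(4/c)/\ln t$.
\end{proof}

\section{Increasing chains of convex functions}\label{s:chains}

The increments of an increasing chain of functions telescope when they are
evaluated at a fixed point. We show that, for convex functions, letting the
point move adds only a small fraction of the distance it travels. In the proof,
the integral of the conjugate plays the part of the mean width in the argument
of Manselli and Pucci \cite{MP91}. Induction on the dimension was used for
self-contracted curves by Stepanov and Teplitskaya \cite{ST17}. As usual,
\[
\partial_s\phi(y)=\big\{p\mid\phi(y)+\phi^*(p)\leq\scal{y}{p}+s\big\}
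\qquad(s\geq0).
\]

\begin{proposition}\label{p:chain}
For every integer $k\geq0$ and every $\eta\in\left]0,1\right]$ there is a
constant $C(k,\eta)\geq1$ with the following property. If
$\phi_0\leq\phi_1\leq\cdots\leq\phi_N\leq\phi_0+H$ are convex $1$-Lipschitz
functions on $\RR^k$, where $H\geq0$ is a constant, and if
$y_0,\ldots,y_N\in\RR^k$, then
\begin{equation}\label{e:chain}
\sum_{n=1}^N(\phi_n-\phi_{n-1})(y_n)\leq
\eta\sum_{n=1}^N\|y_n-y_{n-1}\|+C(k,\eta)H.
\end{equation}
\end{proposition}
\begin{proof}
Once the statement is known for some $k$, it also holds for functions that are
given only on a convex set $\Omega\subseteq\RR^k$ containing the points.
Indeed, the extensions $\inf_{z\in\Omega}(\phi_n(z)+\|\cdot-z\|)$ satisfy the
hypotheses on $\RR^k$.

We use induction on $k$. For $k=0$ the sum telescopes. Let $k\geq1$, and set
\[
C'=C(k-1,\eta/3),\qquad\tau=\eta/(6C'),\qquad v=\tau^k/k!.
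\]
A \emph{slab} is a set $\{p\mid|\scal{e}{p}-\beta|\leq\tau\}$ with $\|e\|=1$
and $\beta\in\RR$. Every convex set of volume at most $v$ lies in a slab.
Otherwise we could choose $k+1$ of its points, each at distance more than
$\tau$ from the affine hull of its predecessors, and they would span a simplex
of volume more than $v$.

The conjugates $\phi_n^*$ have a common domain $P\subseteq B(0;1)$. For
$i\leq j$, write
\[
S(i,j)=\sum_{i<n\leq j}(\phi_n-\phi_{n-1})(y_n),\quad
L(i,j)=\sum_{i<n\leq j}\|y_n-y_{n-1}\|,\quad
V(i,j)=\int_P(\phi_i^*-\phi_j^*).
\]
These quantities are nonnegative and additive over adjacent intervals, and
$V(0,N)\leq2^kH$.

\emph{Step 1: subgradients in a slab.}
Let $r\in\left]0,+\infty\right]$ and $y_i,\ldots,y_j\in B(y_j;r)$. Suppose that
$\phi_j-\phi_i\leq h$ on $B(y_j;2r)$, and that one slab contains all
subgradients of $\phi_i,\ldots,\phi_j$ at points of $B(y_j;2r)$. We claim that
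\begin{equation}\label{e:thin}
S(i,j)\leq\tfrac23\eta L(i,j)+C'h.
\end{equation}
Let $e$ and $\beta$ describe the slab, and write $y_n=y_j+w_n+s_ne$ with
$w_n\perp e$. On $\Omega=e^\perp\cap B(0;r)$ define the convex $1$-Lipschitz
functions
\[
\chi_n(w)=\phi_n(y_j+w+s_ne)-\beta s_n+\tau L(i,n)\qquad(i\leq n\leq j).
\]
For $w\in\Omega$, each function $s\mapsto\phi_n(y_j+w+se)-\beta s$ is
$\tau$-Lipschitz for $|s|\leq r$. Therefore
\[
(\chi_n-\chi_{n-1})(w)\geq(\phi_n-\phi_{n-1})(y_j+w+s_ne)\geq0
\quad\text{and}\quad\chi_j-\chi_i\leq h+2\tau L(i,j).
\]
The induction hypothesis, applied to $(\chi_n)$ and $(w_n)$, gives
$S(i,j)\leq\frac\eta3L(i,j)+C'(h+2\tau L(i,j))$, which is \eqref{e:thin}.

If $\vol P\leq v$, then \eqref{e:thin} with $r=+\infty$ proves \eqref{e:chain}.
So assume that $\vol P>v$.

\emph{Step 2: choice of an interval.}
Fix $j\in\{1,\ldots,N\}$. The compact convex sets $\partial_s\phi_j(y_j)$
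increase to $P$ as $s\to+\infty$, and each is the intersection of those with
larger $s$. So there is a smallest $r\geq0$ such that
\[
Q=\partial_{6r}\phi_j(y_j)\quad\text{satisfies}\quad\vol Q\geq v.
\]
Set $D=B(y_j;2r)$ and $h_n=\max_D(\phi_j-\phi_n)$ for $n\leq j$. Let $i$ be the
largest index below $j$ for which at least one of the following holds:
\begin{equation}\label{e:stop}
h_i\geq\tau r,\qquad L(i,j)>r,\qquad i=0.
\end{equation}
Suppose first that $i+1<j$. Then $r>0$, $L(i+1,j)\leq r$, and $h_n<\tau r\leq r$
for $i<n\leq j$. For such $n$, let $z\in D$ and $p\in\partial\phi_n(z)$. For
every $u$,
\[
\phi_j(u)\geq\phi_n(z)+\scal{u-z}{p}\geq\phi_j(y_j)+\scal{u-y_j}{p}-5r.
\]
Thus $p\in\partial_{5r}\phi_j(y_j)$. By the minimality of $r$, this set has
volume less than $v$, so it lies in a slab. Step~1 now gives
$S(i+1,j)\leq\frac23\eta L(i,j)+C'h_i$. This inequality is trivial if $i+1=j$.
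In both cases $y_{i+1}\in D$, so $S(i,i+1)\leq h_i$. Hence
\begin{equation}\label{e:window}
S(i,j)\leq\tfrac23\eta L(i,j)+2C'h_i.
\end{equation}

\emph{Step 3: a bound for $h_i$.}
Set $t=\tau/20$, and suppose that $h_i\geq\tau r$. Take $z\in D$ with
$\phi_j(z)-\phi_i(z)=h_i$, and take $p\in\partial\phi_j(z)$. Since $\phi_j$ is
$1$-Lipschitz, $Q\subseteq\partial_{10r}\phi_j(z)$. Consequently
\[
(1-t)p+tQ\subseteq\partial_{10tr}\phi_j(z)\subseteq\partial_{h_i/2}\phi_j(z).
\]
The set on the left has volume at least $t^kv$, and each of its points $q$
satisfies
\[
\phi_j^*(q)\leq\scal{z}{q}-\phi_j(z)+h_i/2
=\scal{z}{q}-\phi_i(z)-h_i/2\leq\phi_i^*(q)-h_i/2.
\]
Thus $h_i\leq2V(i,j)/(t^kv)$. If instead $h_i<\tau r$, then by \eqref{e:stop}
either $2C'h_i\leq2C'\tau L(i,j)=\frac\eta3L(i,j)$, or $i=0$, in which case we
use $h_i\leq H$.

Start with $j=N$, replace $j$ by $i$, and repeat until $i=0$. Summing
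\eqref{e:window} over the resulting intervals gives
\[
S(0,N)\leq\eta L(0,N)+\frac{4C'}{t^kv}\,2^kH+2C'H.\qedhere
\]
\end{proof}

\begin{corollary}\label{c:hulls}
Let $Z\subseteq X$ be nonempty, closed and convex, let $x_0,\ldots,x_N\in X$,
and set
\[
L=\sum_{n=1}^N\|x_n-x_{n-1}\|,\quad H=\max_{0\leq n\leq N}\dist(x_n,Z),\quad
K_n=\conv\big(Z\cup\{x_m\mid n\leq m\leq N\}\big).
\]
Then, for every integer $j\geq1$ and every $\eta\in\left]0,1\right]$,
\[
\sum_{n=0}^N\dist(x_n,K_{n+j})\leq j\big(\eta L+C(d,\eta)H\big).
\]
\end{corollary}
\begin{proof}
The sets $K_n$ decrease, and $Z\subseteq K_n\subseteq Z+B(0;H)$. Fix
$i\in\{0,\ldots,j-1\}$ with $i\leq N$. Apply Proposition~\ref{p:chain} to
$\phi_l=\dist(\cdot,K_{i+lj})$ and $y_l=x_{i+(l-1)j}$, with $y_0=y_1$. Since
$\phi_{l-1}(y_l)=0$, the terms with $n\equiv i\pmod j$ add up to at most
$\eta L+C(d,\eta)H$.
\end{proof}

\section{The length of an orbit}\label{s:length}

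\begin{theorem}[length estimate]\label{t:length}
Let $A$ be maximal monotone with $Z=\zer A\neq\varnothing$, suppose that
\eqref{e:geo} holds, and let $(x_n)$ be an orbit. Suppose that
$x_0,\ldots,x_N\in B(0;R)$ and that $F$ has angle $\theta$ on $B(0;3R)$, where
$R\in\left]0,+\infty\right]$. Then
\begin{equation}\label{e:length}
\sum_{n=1}^N\|x_n-x_{n-1}\|\leq C\max_{0\leq n\leq N}\dist(x_n,Z),
\end{equation}
where $C$ depends only on $d$, $\theta$ and $M$.
\end{theorem}
\begin{proof}
Set $q=1-1/M\in\left]0,1\right[$ and $\Lambda_n=\lambda_1+\cdots+\lambda_n$.
By \eqref{e:geo}, $\Lambda_{n-1}\leq q\Lambda_n$, and so
\begin{equation}\label{e:ratio}
\lambda_n\leq\Lambda_n\leq q^{m-n}\Lambda_m\leq Mq^{m-n}\lambda_m
\qquad(n\leq m).
\end{equation}
Let $C_0$ and $\kappa$ be as in Lemma~\ref{l:doubling}. Choose $\gamma>1$ with
$q_1:=q\gamma^{\kappa+1}<1$. Set $\Gamma=\gamma/(\gamma-1)$, $c=\cos\theta$ and
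$\ell_n=\|x_n-x_{n-1}\|$, and let $L$, $H$ and $K_n$ be as in
Corollary~\ref{c:hulls}.

Call $n\in\{1,\ldots,N\}$ \emph{dominant} if $\ell_n>0$ and
$\ell_m\leq\gamma^{m-n}\ell_n$ for $n\leq m\leq N$. If $\ell_i>0$ and $n$
maximizes $\gamma^{-n}\ell_n$ over $\{i,\ldots,N\}$, then $n$ is dominant and
$\ell_i\leq\gamma^{i-n}\ell_n$. Hence
\begin{equation}\label{e:dominant}
L\leq\Gamma\sum_{n\text{ dominant}}\ell_n.
\end{equation}

Let $n$ be dominant. Since $F$ is injective, $g_n\neq0$; set $u=g_n/\|g_n\|$.
Let $n<m\leq N$. Both $x_m$ and $x_{m-1}$ are within $\Gamma\gamma^{m-n}\ell_n$
of $x_n$. Applying Lemma~\ref{l:doubling} to each of them, with
$(x,y)=(x_n,x_{n-1})$, gives
\[
\|g_m\|\leq C_1\gamma^{\kappa(m-n)}\|g_n\|,
\quad\text{where }C_1=2C_0(1+\Gamma)^\kappa.
\]
As $A$ is monotone, $\scal{x_m-x_n}{a_n}\leq\scal{x_m-x_n}{a_m}$. With
\eqref{e:ratio}, we obtain
\[
\scal{x_m-x_n}{u}\leq
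\frac{\lambda_n}{\lambda_m}\,\frac{\|g_m\|}{\|g_n\|}\,\|x_m-x_n\|
\leq MC_1\Gamma q_1^{m-n}\ell_n.
\]
Monotonicity also gives $\scal{z-x_n}{u}\leq0$ for $z\in Z$. Fix $j\geq2$ such
that $MC_1\Gamma q_1^{j-1}\leq c/2$. Then $\scal{y-x_n}{u}\leq c\ell_n/2$ for
every $y\in K_{n-1+j}$. On the other hand,
$\scal{x_{n-1}-x_n}{u}\geq c\ell_n$ by \eqref{e:angle}. Therefore
\[
\dist(x_{n-1},K_{n-1+j})\geq c\ell_n/2.
\]
Now \eqref{e:dominant} and Corollary~\ref{c:hulls} yield
$L\leq(2\Gamma j/c)(\eta L+C(d,\eta)H)$. The choice $\eta=c/(4\Gamma j)$ gives
\eqref{e:length}.
\end{proof}

\section{Geometric growth is sufficient \ldots}\label{s:suff}

An orbit has \emph{finite length} if $\sum_n\|x_n-x_{n-1}\|<+\infty$.

\begin{theorem}[bounded orbits]\label{t:bounded}
Suppose that on each ball $F$ has some angle less than $\pi/2$, and that the
step sizes grow geometrically. Then every bounded orbit of a maximal monotone
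operator $A$ has finite length and converges to a zero of $A$. If $\dom A$ is
bounded, this applies to every orbit.
\end{theorem}
\begin{proof}
The sequence $(g_n)$ is bounded, and $\lambda_n\to+\infty$ by \eqref{e:ratio}.
Thus $a_n\to0$. Since $\gra A$ is closed, every cluster point of $(x_n)$ is a
zero of $A$. In particular $\zer A\neq\varnothing$, and the right side of
\eqref{e:length} is bounded independently of $N$. For the last assertion, note
that $x_n\in\dom A$ for $n\geq1$.
\end{proof}

Because \eqref{e:length} involves the distance to $\zer A$ rather than the
diameter of the orbit, it can also be used to prove boundedness.

\begin{theorem}[global convergence]\label{t:global}
Suppose that $F$ has angle $\theta$ on $X$ and that the step sizes grow
geometrically. Let $(x_n)$ be an orbit of a maximal monotone operator $A$ with
$\zer A\neq\varnothing$.
\begin{enumerate}
\item\label{t:global:i} If $a_n\to0$, then $(x_n)$ has finite length and
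converges to a zero of $A$.
\item\label{t:global:ii} If $\lambda_n\cos^n\theta\to+\infty$, then $a_n\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $z\in Z=\zer A$.

\ref{t:global:i}: We claim that
\begin{equation}\label{e:sublinear}
\frac{\dist(x_n,Z)}{1+\|x_n\|}\to0.
\end{equation}
It suffices to check this along subsequences of two kinds. If the subsequence
converges, then its limit lies in $Z$ because $\gra A$ is closed. Suppose
instead that $\|x_n\|\to+\infty$ and $x_n/\|x_n\|\to u$ along the subsequence.
Let $(y,y^*)\in\gra A$. Dividing $\scal{x_n-y}{a_n-y^*}\geq0$ by $\|x_n\|$ and
passing to the limit gives $\scal{u}{y^*}\leq0$. Hence
$\scal{y-(z+tu)}{y^*}\geq0$ for all $t\geq0$, and $z+tu\in Z$ by maximality.
Taking $t=\|x_n\|$ proves \eqref{e:sublinear}.

Let $C$ be the constant in \eqref{e:length}, with $R=+\infty$, and let $L_N$ be
the left side of \eqref{e:length}. By \eqref{e:sublinear}, there is $C_2$ such
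that $C\dist(x_n,Z)\leq\frac12\|x_n-x_0\|+C_2$ for all $n$. Thus
$L_N\leq\frac12L_N+C_2$ for all $N$. So the orbit has finite length, and its
limit lies in $Z$.

\ref{t:global:ii}: Since $\scal{x_n-z}{g_n}\geq0$, we have
\[
\cos\theta\,\|x_n-z\|\,\|Fx_n-Fz\|\leq\scal{x_n-z}{Fx_n-Fz}
\leq\scal{x_n-z}{Fx_{n-1}-Fz}.
\]
Hence $\cos\theta\,\|Fx_n-Fz\|\leq\|Fx_{n-1}-Fz\|$, which also holds if
$x_n=z$. It follows that $\|g_n\|\cos^n\theta\leq2\|Fx_0-Fz\|$.
\end{proof}

\begin{corollary}\label{c:ratio}
Suppose that $F$ has angle $\theta$ on $X$ and that
$\liminf_n\lambda_{n+1}/\lambda_n>1/\cos\theta$. Then every orbit of every
maximal monotone operator with a zero has finite length and converges to a
zero. In particular, $\lambda_n=n!$ works for all $\theta<\pi/2$ at once.
\end{corollary}

\section{\ldots\ and necessary}\label{s:nec}

We need a test for the monotonicity of planar mappings that commute with
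rotations.

\begin{lemma}\label{l:radial}
Let $f=f_1+if_2\colon\left]0,+\infty\right[\to\CC$ be continuous and piecewise
$C^1$. Suppose that $f_1$ is nonnegative and nondecreasing, and that on each
piece
\begin{equation}\label{e:radial}
4\varrho f_1(\varrho)f_1'(\varrho)\geq
\big(\varrho f_2'(\varrho)-f_2(\varrho)\big)^2.
\end{equation}
Then $w\mapsto f(|w|)w/|w|$ is monotone on $\CC\smallsetminus\{0\}$.
\end{lemma}
\begin{proof}
In the orthonormal basis $(w/\varrho,iw/\varrho)$, where $\varrho=|w|$, the
derivative has columns $(f_1',f_2')$ and $(-f_2/\varrho,f_1/\varrho)$. Its
symmetric part is positive semidefinite by the hypotheses. Integrate along
segments that miss $0$, and use continuity for the remaining pairs of points.
\end{proof}

If \eqref{e:geo} fails, there are arbitrarily long time scales on which all
steps are small. On each of them we make the orbit wind many times around a
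segment of zeros. This leaves enough slack in the monotonicity inequalities to
carry it from one end of the segment to the other.

\begin{theorem}[divergence]\label{t:div}
Suppose that $d\geq3$ and that $F$ is linear and not symmetric. Let the step
sizes be nondecreasing, and suppose that \eqref{e:geo} fails. Then some maximal
monotone operator with a zero has a bounded orbit that does not converge,
although $a_n\to0$.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to a rotator.}
Write $F=P+S$, with $P$ symmetric positive definite and $S\neq0$ skew. The skew
operator $P^{-1/2}SP^{-1/2}$ acts on some invariant plane as $i\tan\theta$,
where $0<\theta<\pi/2$. Take this plane and a line orthogonal to it, apply
$P^{-1/2}$, and rescale the plane by $\sqrt{\cos\theta}$. This gives an
injective linear mapping $E\colon\CC\times\RR\to X$ with
$E^*FE(w,s)=(e^{i\theta}w,s)$. If $(x_n)$ satisfies the hypothesis of
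Lemma~\ref{l:prescribe} for the kernel $E^*FE$, then $(Ex_n)$ satisfies it for
$F$. We may therefore assume that
\[
X=\CC\times\RR\quad\text{and}\quad F(w,s)=(e^{i\theta}w,s).
\]
Set $c=\cos\theta$ and $\sigma=\sin\theta$.

We construct $x_n=(w_n,s_n)$ in stages, starting from $N=0$ and $x_0=(1,0)$.
Write $\varrho_n=|w_n|$ and $Q_n=\{(w,s)\mid|w|\leq\varrho_n,\ 0\leq s\leq1\}$.
At the start of a stage, $x_0,\ldots,x_N$ are given, with $0<\varrho_N\leq1$
and $s_N\in\{0,1\}$, such that:
\begin{itemize}
\item[(a)] $\{(x_n,a_n)\mid1\leq n\leq N\}$ is monotone;
\item[(b)] $\scal{x_n-x}{a_n}>0$ whenever $1\leq n<N$ and $x\in Q_N$;
\item[(c)] if $N\geq1$, then $a_N=(\delta w_N/\varrho_N,0)$ for some
$\delta>0$.
\end{itemize}
We will extend the sequence inside $Q_N$, up to an index $N'>N$ that has the
same properties and satisfies $s_{N'}=\bar s:=1-s_N$.

\emph{Step 2: the parameters of a stage.}
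Set $r=\varrho_N$ and $\nu=8/r$. Choose $\omega$ so large that
$b(\varrho)=\max\{\omega\varrho-\sigma,0\}$ satisfies
\begin{equation}\label{e:omega}
\sigma r\,b(r/2)>4\nu.
\end{equation}
Then $\sigma/\omega<r/2$, and so $\bar\varrho:=\sigma^2/(2\omega)<r/4$. Define
\begin{equation}\label{e:G}
f=1-ie^{i\theta}b=1+\sigma b-icb\quad\text{and}\quad Gw=f(|w|)w/|w|.
\end{equation}
For $\varrho<\sigma/\omega$, both sides of \eqref{e:radial} vanish. For
$\varrho>\sigma/\omega$, the left side is at least $4\sigma^2$ and the right
side equals $c^2\sigma^2$. So $G$ is monotone. Note also that
$|f|\leq1+b$, and hence $\re f\geq\sigma|f|$.

Since \eqref{e:geo} fails, we can pick $m>N$ for which
$T=\lambda_{N+1}+\cdots+\lambda_m$ is an arbitrarily large multiple of
$\lambda_m$. Set $\eps=1/(cT)$ and $h_n=\eps\lambda_n$, so that
$h_{N+1}+\cdots+h_m=1/c$. As the step sizes are nondecreasing, $\eps$ and
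$h_{N+1},\ldots,h_m$ can be made as small as we wish. We require that
$h_n\omega^2\leq1$ and $2h_n<\bar\varrho$ for $N<n\leq m$. A further
requirement on $\eps$ appears in Step~5.

\emph{Step 3: the new points.}
For $n=N+1,N+2,\ldots$ we solve
\begin{equation}\label{e:stage}
e^{i\theta}(w_{n-1}-w_n)=h_nGw_n,\qquad s_{n-1}-s_n=h_n\mu_n,\qquad
\mu_n\in\nu\,\partial|\cdot-\bar s|(s_n),
\end{equation}
and we stop at the first index $N'$ with $\varrho_{N'}\leq\bar\varrho$. Thus
$a_n=\eps(Gw_n,\mu_n)$. The coordinate $s_n$ moves towards $\bar s$ by
$\nu h_n$ per step, without overshooting, and then stays there.

The first equation in \eqref{e:stage} reads
$w_{n-1}=\Phi_n(\varrho_n)w_n/\varrho_n$, where
$\Phi_n(\varrho)=\varrho+h_ne^{-i\theta}-ih_nb(\varrho)$. For
$0\leq\varrho\leq1$,
\[
\varrho+ch_n\leq|\Phi_n(\varrho)|\leq\varrho\sqrt{1+h_n^2\omega^2}+h_n
\leq\varrho+2h_n.
\]
As long as $\varrho_{n-1}>\bar\varrho$, the intermediate value theorem provides
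$\varrho_n\in\left]0,\varrho_{n-1}\right[$ with
$|\Phi_n(\varrho_n)|=\varrho_{n-1}$, and hence a solution $w_n$. It satisfies
\begin{equation}\label{e:speed}
ch_n\leq\varrho_{n-1}-\varrho_n\leq2h_n.
\end{equation}
By the lower bound, the stage stops at some $N'\leq m$.

If $s_{n-1}\neq\bar s$, then $\sum_{N<l<n}h_l<1/\nu=r/8$, and the upper bound
gives $\varrho_n\geq r-r/4-2h_n\geq r/2$. In other words,
\begin{equation}\label{e:arrived}
\varrho_n<r/2\quad\Rightarrow\quad s_{n-1}=s_n=\bar s\ \text{ and }\ \mu_n=0.
\end{equation}
In particular, $s_{N'}=\bar s$. Since $b(\varrho_{N'})=0$, property (c) holds
at $N'$.

\emph{Step 4: property \textup{(b)} at $N'$.}
Let $x=(w,s)\in Q_{N'}$. For $1\leq n\leq N$, the required inequality follows
from (b) and (c) at $N$. Let $N<n<N'$. If $\varrho_n\leq\sigma/\omega$, then
$\scal{w_n-w}{Gw_n}\geq\varrho_n-\varrho_{N'}>0$. Otherwise
$|w|\leq\bar\varrho\leq\sigma\varrho_n/2$, and so
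\[
\scal{w_n-w}{Gw_n}\geq\varrho_n\re f(\varrho_n)-|w|\,|f(\varrho_n)|
\geq\tfrac12\varrho_n\big(1+\sigma b(\varrho_n)\big)>0.
\]
In view of \eqref{e:arrived}, this settles the case $\varrho_n<r/2$. If
$\varrho_n\geq r/2$, then the last lower bound exceeds $\nu$ by
\eqref{e:omega}, while $|\mu_n(s_n-s)|\leq\nu$.

\emph{Step 5: property \textup{(a)} at $N'$.}
The new pairs $(x_n,a_n)$ are monotonically related to each other, because $G$
and $\partial|\cdot-\bar s|$ are monotone. Set $\beta=1+\omega+\nu$. For
$N<n\leq N'$ we have $\|a_n\|\leq\eps\beta$ and
$\|x_n-x_{n-1}\|\leq\beta h_n$. So \eqref{e:speed} gives
$r-\varrho_n\geq(c/\beta)\|x_N-x_n\|$. Consequently there is $\delta'>0$,
\emph{independent of $m$ and $\eps$}, such that
\[
\scal{x_l-x_n}{a_l}\geq\delta'\|x_l-x_n\|\qquad(1\leq l\leq N<n\leq N').
\]
For $l=N$ this follows from (c) and the preceding estimate. For $l<N$ it
follows from (b) and the compactness of $Q_N$. We require that
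$\eps\beta\leq\min\{\delta',1/(N+1)\}$. Then
$\scal{x_l-x_n}{a_l-a_n}\geq0$, which proves (a).

Repeating the stages produces a bounded sequence with $a_n\to0$, in which $s_n$
takes each of the values $0$ and $1$ infinitely often. By (a), and by (b) with
$x=0$, Lemma~\ref{l:prescribe} applies.
\end{proof}

\begin{corollary}[characterization of the step sizes]\label{c:dichotomy}
Suppose that $d\geq3$, that $F$ is linear, and that the step sizes are
nondecreasing. Then the following are equivalent.
\begin{enumerate}
\item Every bounded orbit of every maximal monotone operator converges.
\item $F$ is symmetric, or $\lambda_1+\cdots+\lambda_n=O(\lambda_n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $F$ is symmetric, then \eqref{e:orbit} is the proximal point algorithm for
$F^{-1}A$ with respect to the inner product $\scal{\cdot}{F\cdot}$, and its
bounded orbits converge by \cite[Theorem~1]{Rock76}. Otherwise use
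Example~\ref{ex:angles}\ref{ex:angles:lip} and Theorems~\ref{t:bounded}
and~\ref{t:div}.
\end{proof}

For the classical resolvent, condition \eqref{e:geo} decides whether the length
is finite.

\begin{corollary}[proximal point algorithm]\label{c:classical}
Suppose that $F=\Id$ and that the step sizes are nondecreasing. Then all orbits
of all maximal monotone operators with a zero have finite length if and only if
\eqref{e:geo} holds. In that case the length is at most $C\dist(x_0,\zer A)$,
where $C$ depends only on $d$ and $M$.
\end{corollary}
\begin{proof}
Since $\dist(x_n,\zer A)$ is nonincreasing, the bound follows from
Theorem~\ref{t:length}.

Suppose that \eqref{e:geo} fails. We repeat Steps~2--5 above in a plane
$\CC\subseteq X$, without the coordinate $s$ and with $\nu=0$. In each stage
take $\sigma=1/\omega$ and $f=1+(\sigma-i\sqrt{1-\sigma^2})b$, where $\omega>1$
is so large that $r\,b(r/2)\geq12$. As before, $G$ is monotone and
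$\re f\geq\sigma|f|$. Now $\Phi_n(\varrho)=\varrho+h_nf(\varrho)$, and
$\sigma b\leq1$ on $[0,1]$. So \eqref{e:speed} is replaced by
$h_n\leq\varrho_{n-1}-\varrho_n\leq3h_n$. With $\eps=1/T$ and
$3h_n<\bar\varrho$, properties (a)--(c) follow by the same arguments.

The steps of the stage with $\varrho_n\geq r/2$ reduce the radius by at least
$r/4$ in total, so their $h_n$ add up to at least $r/12$. Each of them has
length $h_n|f(\varrho_n)|\geq h_nb(r/2)$. Hence every stage has length at
least~$1$.
\end{proof}

\section{Examples}\label{s:ex}

Condition \eqref{e:geo} alone does not keep orbits bounded. Some lower bound on
the ratio, as in Corollary~\ref{c:ratio}, is needed for every nontrivial
rotator.

\begin{example}\label{ex:runaway}
Let $X=\CC$ and $F=e^{i\theta}$, where $0<\theta<\pi/2$. Set
$t=\sin(\theta/2)$, $\alpha=(1-t)/(1+t)$ and
$\rho=(\cos(\theta/2))^{\alpha-1}>1$. Define $A0=0$ and
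$Aw=-ie^{i\theta/2}|w|^{\alpha-1}w$ for $w\neq0$. Then $A$ is maximal monotone
with $\zer A=\{0\}$, and it has an unbounded orbit for $\lambda_n=t\rho^n$.
\end{example}
\begin{proof}
Since $4\alpha t^2=(1-\alpha)^2(1-t^2)$, \eqref{e:radial} holds with equality.
So $A$ is monotone and continuous, hence maximal monotone. Set
$\xi=1-ite^{-i\theta/2}=\cos(\theta/2)e^{-i\theta/2}$ and $x_n=\xi^{-n}$. Then
$g_n=-ite^{i\theta/2}x_n=\lambda_nAx_n$ and $|x_n|\to+\infty$.
\end{proof}

In the last two examples, no nondecreasing step sizes work. Suppose that a
sequence satisfies
\begin{equation}\label{e:universal}
\scal{x_n}{g_n}\geq0,\qquad\scal{x_n-x_m}{g_n}\geq0,\qquad
\scal{x_n-x_m}{g_n-g_m}\geq0\qquad(1\leq n<m).
\end{equation}
If $\lambda_n\leq\lambda_m$, then $\lambda_n\scal{x_n-x_m}{a_n-a_m}$ is a
convex combination of the last two quantities. So, for \emph{every}
nondecreasing choice of step sizes, Lemma~\ref{l:prescribe} makes $(x_n)$ an
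orbit of a maximal monotone operator with a zero.

First we show that \eqref{e:standing} is not enough without a bound on the
angle.

\begin{example}\label{ex:degenerate}
Let $X=\CC\times\RR$ and $F(w,s)=((i+|w|^6)w,s)$. Then $F$ is a kernel, and
some bounded divergent sequence satisfies \eqref{e:universal}.
\end{example}
\begin{proof}
The mapping $F$ is continuous, strictly monotone and coercive, hence maximal
monotone and surjective. It is 3*-monotone because, for fixed $x,x^*$ and for
$y=(w,s)$,
\[
\scal{x-y}{Fy-x^*}=-|w|^8-s^2+O(1+|w|^7+|s|).
\]
Set $r_n=n^{-1/4}$, $s_n=\sin(\ln n)$ and $x_n=(i^nr_n,s_n)$. Then
$g_n=(i^n(\alpha_n-i\beta_n),e_n)$, where
\[
\alpha_n=r_{n-1}-r_n^7,\qquad\beta_n=r_n+r_{n-1}^7,\qquad e_n=s_{n-1}-s_n.
\]
For large $n$ we have $r_n\leq\beta_n\leq\alpha_n$, because
$r_{n-1}-r_n\geq\frac14n^{-5/4}$. Hence
$\scal{i^mr_m}{i^n(\alpha_n-i\beta_n)}\leq\alpha_nr_m$ for all $m$, with
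equality if $m=n$.

Let $m>n$, with $n$ large, and set $\delta=1-n/m$. Then
$r_n-r_m\geq r_n\delta/4$ and
$\alpha_n-\alpha_m\geq(1-7r_n^6)(r_n-r_m)\geq(r_n-r_m)/2$. So the first
coordinate contributes at least
\[
\alpha_nr_n\geq n^{-1/2},\qquad
\alpha_n(r_n-r_m)\geq\tfrac14n^{-1/2}\delta,\qquad
(\alpha_n-\alpha_m)(r_n-r_m)\geq\tfrac1{32}n^{-1/2}\delta^2
\]
to the three quantities in \eqref{e:universal}. Uniformly in $m$, we have
$e_n=O(1/n)$, $s_n-s_m=O(\delta)$ and $e_n-e_m=O(\delta/n)$. So the second
coordinate contributes $O(1/n)$, $O(\delta/n)$ and $O(\delta^2/n)$,
respectively. It remains to discard finitely many initial terms.
\end{proof}

Finally, finite dimensionality is essential, however small the angle. We
prescribe an orbit through its inner products and then extend the operator. For
a recent construction of this kind with $F=\Id$, see Bauschke and Tung
\cite{BT26}.

\begin{example}\label{ex:hilbert}
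Let $X$ be a separable infinite-dimensional complex Hilbert space, regarded as
a real one, and let $F=e^{i\theta}$, where $0<\theta<\pi/2$. Then $F$ is a
kernel with angle $\theta$ on $X$, and some bounded sequence that does not
converge weakly satisfies \eqref{e:universal}.
\end{example}
\begin{proof}
The assertions on $F$ hold because $F$ is a linear isometry onto $X$ with
$\scal{x}{Fx}=\cos\theta\,\|x\|^2$. For $0<\eps<\theta$, realize $X$ as
$L^2([\eps,\theta],\mu)\times\CC$, where
\[
d\mu(t)=\frac{dt}{2\sin(t/2)\cos(\theta-t/2)}.
\]
Set $v_n(t)=e^{int}$ and $T(t)=\tan(\theta-t/2)\geq\tan(\theta/2)$. Since
$e^{i\theta}(e^{-it}-1)\,d\mu(t)=(T(t)-i)\,dt$, we have
\[
\scal{v_{n+k}}{e^{i\theta}(v_{n-1}-v_n)}
=\int_\eps^\theta\big(T(t)\cos kt-\sin kt\big)\,dt\qquad(k\in\mathbb Z).
\]
For the sequence $(v_n,0)$ and $k=m-n\geq1$, the three quantities in
\eqref{e:universal} are therefore
\[
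\int_\eps^\theta T\,dt,\qquad
\int_\eps^\theta\big(T\,(1-\cos kt)+\sin kt\big)\,dt,\qquad
2\int_\eps^\theta T\,(1-\cos kt)\,dt.
\]
Now $\int_\eps^\theta\sin kt\,dt\geq-\eps$. Since $\sin k\theta\leq k\sin\theta$,
we also have $\int_\eps^\theta(1-\cos kt)\,dt\geq\theta-\sin\theta-2\eps$. So
for small $\eps$, all three quantities exceed a positive constant that does not
depend on $k$. Passing to $x_n=(v_n,(-1)^n\eta)$ changes each of them by at
most $8\eta^2$. For small $\eta>0$, this sequence has the required properties.
\end{proof}

\begin{remark}
Two questions remain open. First, for kernels of angle $\theta$, we have not
determined the critical ratio $\rho$ beyond which step sizes proportional to
$\rho^n$ keep all orbits bounded when a zero exists. By
Example~\ref{ex:runaway} and Corollary~\ref{c:ratio}, it lies between
$(\cos(\theta/2))^{\alpha-1}$ and $1/\cos\theta$. Second, the convergence
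theorems allow nonlinear kernels, whereas Theorem~\ref{t:div} concerns linear
ones. We do not know whether, for $d\geq3$, geometric growth is necessary for
each individual nonlinear kernel that is not a gradient.
\end{remark}

\end{document}
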